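# Linear Control of Moments by Kernel Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Stein discrepancies (KSDs) can be designed so that their convergence forces the convergence of moments, but the known error bounds are powers of the KSD with exponents of order $1/d$. We show that, for smooth dissipative targets on $\mathbb R^d$, the true exponent is one. We first identify the Stein reproducing kernel Hilbert space of a tilted Matérn kernel. With enough tilting, the KSD turns out to be equivalent, up to constants, to an ordinary maximum mean discrepancy, and it bounds moment errors linearly. We next consider the Matérn KSDs known to characterize $q$-Wasserstein convergence. A KSD of $\varepsilon$ bounds every moment error of order at most $q$ by $O(\varepsilon\log^{d/4}(1/\varepsilon))$, and this cannot be improved in general. Finally, we find the sharp exponents when the kernel is smoother than the score. For the inverse multiquadric kernel, the exponent has a phase transition in the length scale, governed by the complex singularities of the score.

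## 1 Introduction

Suppose that a distribution $P$ on $\mathbb R^d$ is known through an unnormalized density, as Bayesian posteriors are, and that an algorithm has returned an approximation $Q$. What is eventually reported is usually a short list of expectations $Qf=\int f\,dQ$, such as means, covariances and predictive probabilities. One would like to bound the errors $|Qf-Pf|$ in terms of a computable quantity.

The kernel Stein discrepancy (Chwialkowski et al., 2016; Liu et al., 2016; Oates et al., 2017; Gorham and Mackey, 2017) is the standard candidate. It has a closed form, and by construction

$$|Qf-Pf|\le \|f-Pf\|_{\mathcal H_{k_p}}\,\mathrm{KSD}(Q),\tag{1}$$

where $\mathcal H_{k_p}$ is a target-dependent reproducing kernel Hilbert space (RKHS), the *Stein RKHS*. The bound is empty unless $f-Pf\in\mathcal H_{k_p}$. Analyses of control functionals and Stein importance sampling take a membership condition of this kind as a hypothesis (Oates et al., 2017, 2019; Liu and Lee, 2017). On $\mathbb R^d$ we know of no general result that verifies it, even for $f(x)=x_1$.

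Earlier work has instead compared the KSD with classical metrics. Gorham and Mackey (2017) and Barp et al. (2024) gave conditions for it to control weak convergence. Kanagawa et al. (2022) showed that the usual kernels fail to control moments, and constructed KSDs that exactly characterize $q$-Wasserstein convergence. For a Matérn kernel of smoothness $\nu$, their Theorem 3.3 bounds moment errors, when the KSD is small, by a multiple of

$$\mathrm{KSD}(Q)^{1/(1+t_0)},\qquad t_0=(1+q/6)d+\nu(q+5)/3 .$$

A KSD of order $n^{-1/2}$ thus certifies only an error of order $n^{-c/d}$. The guarantees of Banerjee et al. (2024) for Stein variational gradient descent inherit this loss. Kanagawa et al. suggested that a smaller class of test functions should admit a tighter bound, noted that this needs a new analysis of the Stein equation, and left the question open.

We supply that analysis and make three contributions.

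1. We identify the Stein RKHS on $\mathbb R^d$. This verifies the hypothesis of (1) for polynomials, and it applies also to scores of superlinear growth.
2. We show that the KSDs of Kanagawa et al. control all moments up to order $q$ linearly, apart from a sharp logarithmic factor, provided that the score is as smooth as the kernel.
3. We quantify that proviso. For both Matérn and inverse multiquadric (IMQ) kernels, the worst-case exponent is the regularity of the score divided by the regularity of the Stein kernel, capped at one.

Section 2 fixes the setting. Section 3 states the results and outlines their proofs. Section 4 applies them to logistic regression and to Stein variational gradient descent, and Section 5 concludes. Complete proofs are in the appendices.

### Notation and definitions

We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $B_R=\{|x|\le R\}$. For a fixed $\tau>0$ and $a\in\mathbb R$, let $w_a(x)=(\tau^2+|x|^2)^{a/2}$. Fourier transforms are normalized by $g(x)=\int e^{i\xi\cdot x}\hat g(\xi)\,d\xi$. Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on the dimension, target, kernel and integrand, but never on $Q$.

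For $r\ge0$ and $b\in\mathbb R$, the class $\mathcal O_r^b$ consists of the smooth functions $f$ for which all the seminorms

$$\sup_{x\in\mathbb R^d,\ |y|\le r}\langle x\rangle^{-b}\,|\partial^{\mathbf j}f(x+iy)|$$

are finite. When $r>0$, we require $f$ to extend holomorphically to a neighborhood of the tube $\{x+iy:|y|\le r\}$. By Cauchy's estimates, $\mathcal O_r^b$ contains every function that is holomorphic and $O(\langle x\rangle^b)$ on a wider tube. In particular, it contains the polynomials of degree at most $b$, and it contains $w_b$ if $\tau>r$. Also $\mathcal O_r^b\,\mathcal O_r^{b'}\subset\mathcal O_r^{b+b'}$.

## 2 Kernel Stein discrepancies

Let $P$ have a positive $C^1$ density $p$ and score $s=\nabla\log p$. The following condition is in force throughout.

**Assumption 1 (Dissipativity and growth).** For some $\theta,c,C>0$ and all $x$,
$$x\cdot s(x)\le -c|x|^{1+\theta}+C,\qquad |s(x)|\le C\langle x\rangle^\theta .$$

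Integrating along rays gives $p(x)\lesssim e^{-c'|x|^{1+\theta}}$. The case $\theta=1$ is the setting of Kanagawa et al. for the Langevin operator. **We take $\theta=1$ in all results except those of Section 3.1 and Appendix A.**

The Langevin Stein operator is $\mathcal Tv=\nabla\cdot v+s\cdot v$. For a kernel $k$ with RKHS $\mathcal H_k$, the image $\mathcal T(\mathcal H_k^d)$, with the quotient norm, is the RKHS $\mathcal H_{k_p}$ of

$$k_p(x,y)=\nabla_x\cdot\nabla_yk+s(x)\cdot\nabla_yk+s(y)\cdot\nabla_xk+s(x)\cdot s(y)\,k .$$

We consider all probability measures $Q$ that integrate $\sqrt{k_p(x,x)}$, which includes every weighted sample. For these,

$$\mathrm{KSD}(Q)=\sup_{\|v\|_{\mathcal H_k^d}\le1}|Q\mathcal Tv|=\Big(\iint k_p\,dQ\,dQ\Big)^{1/2}.$$

**Definition 1 (Regular targets).** The target is *$r$-regular* if $s_j\in\mathcal O_r^\theta$ and $\partial_ls_j\in\mathcal O_r^{\theta-1}$ for all $j,l$. For a $0$-regular target, $\rho(P)$ denotes the supremum of such $r$.

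When $\theta=1$, being $0$-regular means that each derivative of $\log p$ of order at least two is bounded. Gaussian mixtures with a common covariance have $\rho(P)>0$, and so do logistic regression posteriors with Gaussian priors. A density proportional to $\exp(-\sum_jx_j^4+\text{a cubic polynomial})$ is $r$-regular for every $r$, with $\theta=3$.

To measure the smoothness of a kernel, let

$$\lambda(\xi)=\langle\xi\rangle^{-\sigma}e^{-r|\xi|},\tag{2}$$

where either $r>0$ and $\sigma\in\mathbb R$, or $r=0$ and $\sigma>d/2+1$.

**Definition 2 (Width).** Let $\Phi(x-y)$ be a real kernel with spectral density $\hat\Phi$ satisfying $\int\langle\xi\rangle^2\hat\Phi<\infty$. It has *width $r$* if $\hat\Phi\gtrsim\lambda^2$ for some $\lambda$ as in (2), and *exact width $r$* if $\hat\Phi\asymp\lambda^2$.

The Matérn kernel of smoothness $\nu>1$ has exact width $0$, with $\sigma=\nu+d/2$. The IMQ kernel $\Phi(x)=(1+|x|^2/\ell^2)^{-\beta}$, $\beta>0$, has $\hat\Phi(\xi)\propto|\xi|^{\beta-d/2}K_{d/2-\beta}(\ell|\xi|)$ (Wendland, 2004, Theorem 8.15). It therefore has width $\ell/2$, which is exact if $\beta>d/2$.

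We use the kernels

$$k_a(x,y)=w_a(x)\Phi(x-y)w_a(y),\qquad k_{a,q}(x,y)=k_a(x,y)+w_{q-2}(x)(\tau^2+x\cdot y)w_{q-2}(y),$$

always with $q>0$ and with $\tau$ larger than the width. Members of these spaces, and their gradients, grow at most polynomially, so $P\mathcal Tv=0$. The kernel $k_{q-1,q}$ is the one that characterizes $q$-Wasserstein convergence (Kanagawa et al., 2022, Corollary 3.3). The default recommended there is the IMQ case with $\beta=1/2$ and $\ell=\tau=1$.

## 3 KSD and moment errors

### High-level overview of the results

We ask how small $|Qf-Pf|$ must be when $\mathrm{KSD}(Q)\le\varepsilon$. Section 3.1 determines the integrands for which (1) is finite. Section 3.2 reaches the critical growth $|x|^q$ by combining that result with the positivity of $Q$. Section 3.3 treats scores that are rougher than the kernel.

### 3.1 The Stein RKHS and its relation to an ordinary MMD

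For $k=k_a$, define

$$k^\sharp(x,y)=w_\theta(x)k(x,y)w_\theta(y)+\nabla_x\cdot\nabla_yk(x,y).$$

This kernel depends on the target only through the number $\theta$. Its maximum mean discrepancy is $\mathrm{MMD}_{k^\sharp}(Q,P)=\sup\{|Qf-Pf|:\|f\|_{\mathcal H_{k^\sharp}}\le1\}$.

**Theorem 3.1 (Identification of the Stein RKHS).** *Let $\theta>0$ and $a\in\mathbb R$. Suppose that $P$ is $r$-regular, that $\Phi$ has exact width $r$, and that $k=k_a$. Then*
$$\mathcal H_{k_p}=\{f\in\mathcal H_{k^\sharp}:Pf=0\},$$
*with equivalent norms. The space $\mathcal H_{k^\sharp}$ contains $\mathcal O_r^b$ for every $b<a+\theta-d/2$. If $a+\theta>d/2$, then for all $Q$,*
$$\mathrm{KSD}(Q)\asymp\mathrm{MMD}_{k^\sharp}(Q,P).$$

**Corollary 3.1 (Linear control of moments).** *Let $\theta>0$. Suppose that $P$ is $r$-regular, that $\Phi$ has width $r$, and that $k$ is $k_a$ or $k_{a,q}$. If $0\le b<a+\theta-d/2$ and $f\in\mathcal O_r^b$, then $f-Pf\in\mathcal H_{k_p}$. In particular, every polynomial $f$ of degree less than $a+\theta-d/2$ satisfies*
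$$|Qf-Pf|\lesssim\mathrm{KSD}(Q)\quad\text{for all }Q.$$

*Proof sketch.* We decompose functions into Gaussian wave packets. On a packet at position $x$ and frequency $\xi$, the operator $\nabla+s$ acts approximately as multiplication by $s(x)+i\xi$. Since the score is real, the two terms cannot cancel, and dissipativity makes this vector large outside a compact set of pairs $(x,\xi)$. Dividing by it inverts $\mathcal T$ up to a compact error. The remaining obstructions solve $\nabla g=sg$, so they are multiples of $p$. See Appendix A.

The closest earlier results concern compact spaces. Barp et al. (2022) identified the Stein RKHS of a second-order operator on a compact manifold with a Sobolev space. Chizat et al. (2026) showed that Riesz KSDs on the torus are equivalent to negative Sobolev norms. In both settings the kernel has finite smoothness and the density is bounded below, which is impossible on $\mathbb R^d$. On $\mathbb R^d$, Carrillo et al. (2024) proved a coercivity inequality for rough kernels reweighted by powers of the target density, and Srinivasan et al. (2024) showed that polynomial Stein discrepancies detect moment errors for Gaussian targets.

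Our tools are classical in analysis: wave packets (Córdoba and Fefferman, 1978), Feichtinger's modulation spaces (Gröchenig, 2001), global ellipticity (Shubin, 2001; Nicola and Rodino, 2010) and truncated weights (Agmon, 1982).

### 3.2 Rate of moment convergence

For the kernel $k_{q-1,q}$, Corollary 3.1 covers degrees below $q-d/2$. The next theorem covers all degrees up to $q$. It also covers the plain IMQ kernel.

**Theorem 3.2 (Near-linear control up to the critical order).** *Suppose that $P$ is $r$-regular and that one of the following holds:*

1. *$k=k_{a,q}$, where $\Phi$ has width $r$ and $a\le q-1$;*
2. *$k(x,y)=\Phi(x-y)$ is the IMQ kernel with $\ell=2r$ and $\beta\in(0,1)$, and we take $0<q<1-\beta$ and $a=q-1$.*

*Put $\kappa=d/4+(q-1-a)/2$. Then, for every $f\in\mathcal O_r^q$ and every $Q$ with $\mathrm{KSD}(Q)\le\varepsilon$,*
$$|Qf-Pf|\lesssim\varepsilon\log^\kappa(e+1/\varepsilon).\tag{3}$$
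*The bound is uniform over bounded subsets of $\mathcal O_r^q$. If $Q$ is random and $\mathbb E\,\mathrm{KSD}(Q)\le\varepsilon$, it holds in expectation.*

*Proof sketch.* Multiply $f$ by an entire cutoff at radius $R$. The product has norm $O(R^{2\kappa})$ in the space identified in Section 3.1. To bound the remaining tail, we use the coercive function $\mathcal T(-w_{q-2}x)$, as did Gorham and Mackey (2017) and Kanagawa et al. (2022). Applying the same cutoff to this function shows that $Q$ nearly inherits the Gaussian tails of $P$. We may therefore take $R^2\asymp\log(1/\varepsilon)$. See Appendix B.

The uniformity gives the tighter comparison that Kanagawa et al. anticipated. Any bounded subset of $\mathcal O_r^q$ defines an integral probability metric that obeys (3). For their kernel $\kappa=d/4$, and this power is needed.

**Proposition 3.1 (The logarithm is sharp).** *Let $d\ge3$, $P=\mathcal N(0,I)$ and $f(x)=x_1x_2x_3$, and let $k=k_{2,3}$ with a Matérn $\Phi$. Then, as $\varepsilon\to0$,*
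$$\sup\{|Qf-Pf|:\mathrm{KSD}(Q)\le\varepsilon\}\asymp\varepsilon\log^{d/4}(1/\varepsilon).$$

### 3.3 Kernels that are smoother than the score

In this section $k=k_{a,q}$, with $q\ge1$ and $a\le q-1$.

**Definition 3 (Moment exponent).** Let $\gamma(P,k)$ be the supremum of the $\gamma\ge0$ such that every polynomial $f$ of degree at most $q$ satisfies $|Qf-Pf|\lesssim\mathrm{KSD}(Q)^\gamma$ whenever $\mathrm{KSD}(Q)\le1$.

The measures $(1-t)P+t\delta_x$ show that $\gamma(P,k)\le1$.

**Theorem 3.3 (Sharp exponent for Matérn kernels).** *Let $\Phi$ be a Matérn kernel of smoothness $\nu>1$, and let $\alpha>0$ be a non-integer. If the Hölder norms $\|s\|_{C^\alpha(B_R)}$ grow at most polynomially in $R$, then*
$$\gamma(P,k)\ge\min\Big\{1,\frac{\alpha}{\nu+d/2-1}\Big\}.$$
*Equality holds for some such target, which can be chosen strongly log-concave if $\alpha>1$.*

An exponent of order $1/d$ is therefore unavoidable if only a fixed number of derivatives is assumed. The proof shows that this happens already for the mean.

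**Theorem 3.4 (Sharp exponent for IMQ kernels).** *Let $\Phi$ be an IMQ kernel with length scale $\ell$.*

1. *Every $0$-regular target satisfies $\gamma(P,k)\ge\min\{1,2\rho(P)/\ell\}$.*
2. *If $P=\frac12\mathcal N(\mu_1,I)+\frac12\mathcal N(\mu_2,I)$ and $\Delta=|\mu_1-\mu_2|>0$, then $\rho(P)=\pi/\Delta$ and*
$$\gamma(P,k)=\min\Big\{1,\frac{2\pi}{\ell\Delta}\Big\}.$$
3. *If $P=P_1\otimes\mathcal N(0,I_{d-1})$ and the score of $P_1$ is not real-analytic, then $\gamma(P,k)=0$.*

*Proof sketch.* The guarantee in Theorem 3.3 comes from mollifying a solution of the Poisson equation. The guarantee in Theorem 3.4 comes from interpolating down to a width at which the argument of Theorem 3.2 applies. For sharpness, we perturb $P$ at frequency $N$ so that the KSD decays as fast as the kernel allows. The error in the mean is then a Fourier coefficient of a solution to the Stein equation, and it decays only as fast as the score allows. See Appendices B and C.

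The exponents in Theorem 3.4 do not involve the dimension. For the default kernel, the mixture has exponent one exactly when $\Delta\le2\pi$. For the mixture with $\Delta=20\sqrt5$ in Section 4.3 of Kanagawa et al., that kernel has exponent about $0.14$.

## 4 Illustrations

### 4.1 The critical length scale for logistic regression

Let $b_1,\dots,b_n\in\mathbb R^d$ be covariates multiplied by their $\pm1$ labels, with $|b_1|=\max_i|b_i|>0$. Under the prior $\mathcal N(x_0,\Sigma)$, the posterior density is

$$p(x)\propto e^{-(x-x_0)^\top\Sigma^{-1}(x-x_0)/2}\prod_{i=1}^n(1+e^{-b_i\cdot x})^{-1}.$$

**Proposition 4.1 (Critical length scale).** *Let $k$ be as in Theorem 3.4, and put $\ell_*=2\pi/\max_i|b_i|$. If $\ell<\ell_*$, then (3) holds for all polynomials of degree at most $q$.*

*Suppose that $|b_1|>|b_i|$ for $i\ge2$, and put $\ell^*=2\pi|b_1|/\max_{i\ge2}|b_1\cdot b_i|\in(\ell_*,\infty]$. Then, for almost every $x_0$, we have $\gamma(P,k)<1$ for all $\ell>\ell_*$, and $\gamma(P,k)=\ell_*/\ell$ for $\ell_*\le\ell\le\ell^*$.*

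The threshold can be read from the design matrix. Below it, case 2 of Theorem 3.2 applies as well. Thus the plain IMQ KSD used in Stein thinning (Riabiz et al., 2022) controls the predictive probability of any covariate $b$ with $|b|\le|b_1|$ at the rate (3).

### 4.2 Monte Carlo rates for Stein variational gradient descent

Run continuous-time Stein variational gradient descent with $n$ particles, initialized independently from a nondegenerate Gaussian. Use the kernel $1+x\cdot y+\Phi(x-y)$, where $\Phi$ is Matérn with $\nu>2$. Let $Q_n$ be the empirical measure averaged over the time interval $[0,n]$.

Theorem 4 of Banerjee et al. (2024), with their free parameter set to one, gives $\mathbb E\,\mathrm{KSD}(Q_n)\lesssim n^{-1/2}$ as $n$ ranges over the cubes. Its conditions on the target are Assumption 1, $\log p\in C^3$, and $-\nabla\cdot s$ bounded above. These hold for every $0$-regular target. The kernel is $k_{0,2}$ with $\tau=1$, so Theorem 3.2 gives the following.

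**Corollary 4.1 (Means and second moments).** *If $P$ is $0$-regular and $f$ is a polynomial of degree at most two, then along this sequence*
$$\mathbb E|Q_nf-Pf|\lesssim n^{-1/2}(\log n)^{(d+2)/4}.$$

The route through the Wasserstein distance in Banerjee et al. gives a rate $n^{-c/d}$. Balasubramanian et al. (2026) obtain parametric rates for special features of Gaussian targets and their diffeomorphic images, with kernels adapted to the diffeomorphism.

## 5 Discussion and conclusion

For smooth dissipative targets, the Matérn KSDs that characterize Wasserstein convergence also bound moment errors with exponent one. Any rate proved for an algorithm in these KSDs is thus, up to logarithms, a rate for its moments. The results also bear on kernel choice. A Matérn kernel attains exponent one for every $0$-regular target at every length scale. An IMQ kernel attains it when $\ell<2\rho(P)$, and can lose a power beyond that.

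Two limitations remain. First, our constants come from compactness and are not explicit. They depend on the dimension and on the target, so the results do not remove the insensitivity of KSDs to the weights of distant modes at moderate sample sizes. Second, we treat only the Langevin operator with a growing score. The diffusion KSDs for heavy-tailed targets considered by Kanagawa et al. need a different argument.

## Appendix A. Solving the Stein equation in phase space

All function spaces are complexified, which changes neither the KSD nor the MMD. Fix $r\ge0$.

### A.1 Preparatory results

For $z=(x,\xi)\in\mathbb R^{2d}$, let $\phi_z(u)=c_d\,e^{-|u-x|^2/2+i\xi\cdot u}$, and define

$$\mathcal Vf(z)=\int f\,\overline{\phi_z},\qquad \mathcal V^*F=\int F(z)\phi_z\,dz .$$

Both integrals are understood in the sense of tempered distributions. For a suitable $c_d>0$, the map $\mathcal V$ is an isometry on $L^2$, and $\mathcal V^*\mathcal V$ is the identity on tempered distributions. If $f$ is Schwartz, then $\mathcal Vf$ decreases rapidly (Gröchenig, 2001, Sections 3.2 and 11.2).

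Call a continuous weight $W>0$ *admissible* if, for some $C,N\ge1$,

$$W(z)\le C\langle z\rangle^N,\qquad W(z)\le C\langle z-z'\rangle^Ne^{r|\xi-\xi'|}\,W(z').\tag{4}$$

Let $X(W)$ be the space of tempered distributions with $\|f\|_{X(W)}=\|\mathcal Vf/W\|_{L^2}<\infty$. By the inversion formula, it embeds continuously in the tempered distributions and is a Hilbert space. Note that $X(1)=L^2$.

Put $G_J(z)=\langle z\rangle^{-J}e^{-r|\xi|}$. If $J>N+2d$, then (4) and Young's inequality give

$$\|(G_J*|F|)/W\|_{L^2}\lesssim\|F/W\|_{L^2},\tag{5}$$

with a constant that depends on $W$ only through $C$ and $N$.

**Lemma A.1 (Wave packet estimates).** *Fix $z=(x,\xi)$, $A>0$ and $n\ge0$. Let $g$ be smooth, and holomorphic near the tube if $r>0$. Suppose that*
$$|\partial^{\mathbf j}g(u+iy)|\le C_{\mathbf j}A\langle u-x\rangle^n\quad\text{for all }\mathbf j,\ u\in\mathbb R^d,\ |y|\le r .$$
*Then, for every $J$ and $z'$,*
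$$|\mathcal Vg(z)|\lesssim A\langle\xi\rangle^{-J}e^{-r|\xi|},\qquad|\mathcal V(g\phi_z)(z')|\lesssim A\,G_J(z'-z).$$
*The constants depend only on $d,r,n,J$ and finitely many $C_{\mathbf j}$.*

*Proof.* With $\eta=\xi'-\xi$, we have $\mathcal V(g\phi_z)(z')=c_d^2\int H(u)e^{-i\eta\cdot u}\,du$, where
$$H(u)=g(u)\,e^{-(u-x)\cdot(u-x)/2-(u-x')\cdot(u-x')/2}.$$
For $|y|\le r$, each derivative of $H(\cdot+iy)$ is $O(Ae^{-|u-x|^2/4-|u-x'|^2/4})$. Its $L^1$ norm is therefore $O(Ae^{-|x-x'|^2/8})$. For $\eta\neq0$, shifting the contour by $-ir\eta/|\eta|$ produces the factor $e^{-r|\eta|}$. Integration by parts then produces $\langle\eta\rangle^{-J}$. This proves the second estimate. The first follows in the same way, with one Gaussian factor. ∎

If $g\in\mathcal O_r^b$, the inequality $\langle u\rangle^b\lesssim\langle x\rangle^b\langle u-x\rangle^{|b|}$ allows $A=\langle x\rangle^b$. Hence

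$$|\mathcal Vg(x,\xi)|\lesssim\langle x\rangle^b\langle\xi\rangle^{-J}e^{-r|\xi|},\tag{6}$$

with a constant bounded by a multiple of a finite sum of seminorms of $g$.

**Lemma A.2 (Mapping properties).** *Let $W$ be admissible.*

1. *Each $\phi_z$ lies in $X(W)$, and $\|\mathcal V^*F\|_{X(W)}\lesssim\|F/W\|_{L^2}$.*
2. *Multiplication by $g\in\mathcal O_r^b$ is bounded from $X(W)$ to $X(\langle x\rangle^bW)$, and $\partial_j$ is bounded from $X(W)$ to $X(\langle\xi\rangle W)$.*
3. *If $\Phi$ has width $r$, with $\lambda$ as in Definition 2, then $X(w_a\lambda)$ embeds continuously in $\mathcal H_{k_a}$. If the width is exact, the two spaces coincide. In either case, $\|w_ag\|_{X(w_a\lambda)}\asymp\|\hat g/\lambda\|_{L^2}$.*

*Proof.* Let $L$ be the identity, multiplication by $g$, or $\partial_j$. Its transpose preserves Schwartz functions, so
$$\mathcal V(L\mathcal V^*F)(z')=\int F(z)\,\mathcal V(L\phi_z)(z')\,dz .$$
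Note that $\partial_j\phi_z=(i\xi_j-(u_j-x_j))\phi_z$. Lemma A.1 applies with $A=1$, $\langle x\rangle^b$ and $\langle\xi\rangle$, respectively. Together with (4) and (5), this proves parts 1 and 2.

Since $\lambda$ is bounded, $X(\lambda)\subset L^2$. For $g\in L^2$, Plancherel's theorem in $x$ and (4) give
$$\|g\|_{X(\lambda)}^2=c\iint|\hat g(\eta)|^2e^{-|\eta-\xi|^2}\lambda(\xi)^{-2}\,d\xi\,d\eta\asymp\int|\hat g|^2\lambda^{-2}.$$
The squared norm of $\mathcal H_\Phi$ is $\int|\hat g|^2/\hat\Phi$, so part 3 holds for $a=0$. As $w_{\pm a}\in\mathcal O_r^{\pm a}$, multiplication by $w_a$ is an isomorphism from $X(\lambda)$ onto $X(w_a\lambda)$. It is also an isometry from $\mathcal H_\Phi$ onto $\mathcal H_{k_a}$. ∎

### A.2 Surjectivity of the Stein operator

Let $P$ be $r$-regular. Then $p$ is Schwartz, so $f\mapsto Pf$ is continuous on every $X(W)$. Put $M(z)=\langle x\rangle^\theta+\langle\xi\rangle$.

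**Proposition A.1 (Solvability of the Stein equation).** *For every admissible $W$, the operator $\mathcal T$ maps $X(W)^d$ boundedly onto $\{f\in X(MW):Pf=0\}$. Hence each such $f$ equals $\mathcal Tv$ for some $v$ with $\|v\|_{X(W)^d}\lesssim\|f\|_{X(MW)}$.*

*Proof.* Boundedness follows from Lemma A.2, and $P\mathcal Tv=0$ because $\nabla p=sp$. By the open mapping theorem, it remains to prove surjectivity.

*Step 1: an approximate inverse.* Let $\zeta(z)=s(x)+i\xi$. By Assumption 1,
$$1+|\zeta|^2=1+|s(x)|^2+|\xi|^2\asymp M^2 .$$
We have $(\partial_j+s_j)\phi_z=\zeta_j(z)\phi_z+e_{j,z}$, where
$$e_{j,z}(u)=\{s_j(u)-s_j(x)-(u_j-x_j)\}\,\phi_z(u).$$
Since $\nabla s_j\in\mathcal O_r^{\theta-1}$, the factor in braces satisfies the hypothesis of Lemma A.1 with $A=1+\langle x\rangle^{\theta-1}$ and $n=1+|\theta-1|$. For its undifferentiated value, integrate $\nabla s_j$ along the segment from $x$ to $u+iy$.

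Define
$$(Ef)_j=\mathcal V^*\Big(\frac{\bar\zeta_j\,\mathcal Vf}{1+|\zeta|^2}\Big),\qquad S=I-\mathcal TE .$$
By Lemma A.2, $E$ is bounded from $X(MW)$ to $X(W)^d$. Moreover,
$$Sf=\int\frac{\mathcal Vf(z)}{1+|\zeta(z)|^2}\Big(\phi_z-\sum_j\bar\zeta_j(z)\,e_{j,z}\Big)dz.\tag{7}$$
With $\delta=\min\{\theta,1/\theta\}$, we have $(1+\langle x\rangle^{\theta-1})/M\lesssim\langle z\rangle^{-\delta}$. Thus, for every $J$,
$$|\mathcal VSf|\lesssim G_J*\big(\langle z\rangle^{-\delta}|\mathcal Vf|\big).\tag{8}$$
By (5), $S$ maps $X(U)$ boundedly into $X(\langle z\rangle^{-\delta}U)$ for every admissible $U$.

The operator $S$ is also compact on $L^2$. Indeed, the part of (7) with $|z|\le R$ is Hilbert–Schmidt, and the rest has norm $O(R^{-\delta})$.

*Step 2: solving in $L^2$.* Let $\mathcal D$ be the linear span of the $\phi_z$, and let
$$\mathcal R=(I-S)L^2+\mathcal T(\mathcal D^d)\subset L^2 .$$
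By compactness, $(I-S)L^2$ is closed and has finite codimension. Hence $\mathcal R$ is closed.

If $g\in L^2$ is orthogonal to $\mathcal R$, then it is orthogonal to every $(\partial_j+s_j)\phi_z$. This means that $\mathcal V(\partial_jg-s_jg)=0$ for each $j$. So $\nabla(g/p)=0$ in the sense of distributions, and $g$ is a multiple of $p$. It follows that $\mathcal R$ contains every $f\in L^2$ with $Pf=0$.

*Step 3: regularity.* Let $U=MW$, and take $f\in X(U)$ with $Pf=0$. For large $n$, Step 1 gives $S^nf\in X(U)\cap L^2$. Also $PS^nf=Pf=0$. By Step 2,
$$S^nf=(I-S)g+\mathcal Tv_0,\qquad g\in L^2,\quad v_0\in\mathcal D^d .$$
Thus $f_1=(I-S)g$ lies in $X(U)$. We claim that $g$ does too.

The weights $U_m=\max\{U,1/m\}$, $m\geq1$, satisfy (4) with constants independent of $m$, and $\|g\|_{X(U_m)}<\infty$. By (5) and (8),
$$\|g\|_{X(U_m)}\le\|f_1\|_{X(U)}+C\,\|\langle z\rangle^{-\delta}\mathcal Vg/U_m\|_{L^2}.$$
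Outside a fixed ball, $C\langle z\rangle^{-\delta}\le1/2$. On that ball, $1/U_m\le1/U$ is bounded. The last term is therefore at most $\frac12\|g\|_{X(U_m)}+C'\|g\|_{L^2}$, with $C'$ independent of $m$. Rearranging and letting $m\to\infty$ proves the claim.

Finally, since $\mathcal TE=I-S$, the field
$$v=E\big(f+Sf+\dots+S^{n-1}f+g\big)+v_0\in X(W)^d$$
satisfies $\mathcal Tv=f$. ∎

### A.3 Proof of Theorem 3.1 and Corollary 3.1

Let $W=w_a\lambda$. By Lemma A.2 and Proposition A.1, $\mathcal H_{k_p}$ is the mean-zero subspace of $X(MW)$, with an equivalent norm. We show that $X(MW)=\mathcal H_{k^\sharp}$.

The space $\mathcal H_{k^\sharp}$ is the image of $\mathcal H_k\times\mathcal H_k^d$ under $(g,v)\mapsto w_\theta g+\nabla\cdot v$, with the quotient norm. By Lemma A.2, it embeds continuously in $X(MW)$. Conversely, Proposition A.1 lets us write any $f\in X(MW)$ as
$$f=\mathcal Tv+c\phi_0=\nabla\cdot v+w_\theta\,\{w_{-\theta}(s\cdot v+c\phi_0)\},\qquad c=Pf/P\phi_0 .$$
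The term in braces belongs to $X(W)=\mathcal H_k$, because $w_{-\theta}s_j$ and $w_{-\theta}$ lie in $\mathcal O_r^0$. The two spaces thus coincide, and their norms are equivalent by the open mapping theorem.

If $f\in\mathcal O_r^b$, then (6) gives $|\mathcal Vf|/(MW)\lesssim\langle x\rangle^{b-a-\theta}\langle\xi\rangle^{\sigma-J}$. For large $J$, this is square integrable when $b<a+\theta-d/2$.

In particular, $1\in\mathcal H_{k^\sharp}$ when $a+\theta>d/2$. The map $f\mapsto f-Pf$ is then a bounded projection of $\mathcal H_{k^\sharp}$ onto $\mathcal H_{k_p}$, and it preserves $Qf-Pf$. This gives the equivalence of the KSD and the MMD.

For Corollary 3.1, the same computation gives $f-Pf\in X(MW)$. By Proposition A.1, $f-Pf=\mathcal Tv$ with $v\in X(W)^d\subset\mathcal H_k^d$. ∎

## Appendix B. Upper bounds on moment errors

Let $v_\circ(x)=-w_{q-2}(x)\,x$ and
$$h=\mathcal Tv_\circ=-w_{q-2}\,x\cdot s-d\,w_{q-2}-(q-2)|x|^2w_{q-4}.$$
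Then $Ph=0$ and $|h|\lesssim w_q$. By dissipativity, there is $R_0\ge1$ such that
$$h\ge c\,w_q-C\,1_{B_{R_0}}.\tag{9}$$
If $v_\circ\in\mathcal H_k^d$, then $|Qh|\lesssim\mathrm{KSD}(Q)$, and hence $Qw_q\lesssim1+\mathrm{KSD}(Q)$.

### B.1 A truncation lemma

**Lemma B.1 (Truncation at radius $R$).** *Let $P$ be $r$-regular, let $\lambda$ be as in (2), and let $\tau>r$ and $a\le q-1$. Suppose that $Qw_q<\infty$ and that*
$$|Qh|\le\varepsilon,\qquad|Q\mathcal Tv|\le\varepsilon\|v\|_{X(w_a\lambda)^d}\quad\text{for all }v\in X(w_a\lambda)^d.\tag{10}$$
*Then, for all $R\ge R_0$, and uniformly over $f$ in bounded subsets of $\mathcal O_r^q$,*
$$|Qf-Pf|\lesssim\varepsilon R^{2\kappa}+e^{-cR^2}.$$

*Proof.* Write $Y=X(Mw_a\lambda)$ and $t=Q\phi_0/P\phi_0$, so that $0\le t\lesssim1$. For continuous $g\in Y$, apply Proposition A.1 and (10) to $g-(Pg/P\phi_0)\phi_0$. This gives
$$|Qg-t\,Pg|\lesssim\varepsilon\|g\|_Y.\tag{11}$$

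Let $\chi_R$ be the convolution of $1_{B_{2R}}$ with the standard Gaussian density. It is entire, and it takes values in $[0,1]$ on $\mathbb R^d$. For every $J\ge0$, Gaussian tail bounds give
$$|\chi_R(x+iy)|\le e^{|y|^2/2}\chi_R(x),\qquad\chi_R(x)\lesssim(R/\langle x\rangle)^J,\qquad\sup_{B_R}(1-\chi_R)\lesssim e^{-R^2/4}.$$
By Cauchy's estimates, each seminorm of $f\chi_R$ in $\mathcal O_r^{q-J}$ is $O(R^J)$. We use this with $J=0$ and with $J$ large. Since $M\ge\langle x\rangle$, the estimate (6) yields
$$\|f\chi_R\|_Y\lesssim\big\|\langle x\rangle^{q-1-a}\min\{1,(R/\langle x\rangle)^J\}\big\|_{L^2(dx)}\lesssim R^{q-1-a+d/2}=R^{2\kappa}.$$

The Gaussian tails of $P$ give $P[w_q(1-\chi_R)]\lesssim e^{-cR^2}$, where we take $c\le1/4$. Put $D=\varepsilon R^{2\kappa}+e^{-cR^2}$. By (11),
$$|Q(f\chi_R)|\lesssim D\quad\text{whenever }f\in\mathcal O_r^q\text{ and }Pf=0.\tag{12}$$

This applies to $h$, which lies in $\mathcal O_r^q$. Since $|Qh|\le\varepsilon$, we obtain $|Q[h(1-\chi_R)]|\lesssim D$. Now multiply (9) by $1-\chi_R\ge0$ and integrate against $Q$:
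$$Q[w_q(1-\chi_R)]\lesssim D+e^{-R^2/4}\lesssim D.$$
Together with (12) for $f-Pf$, this proves the lemma. ∎

### B.2 Proof of Theorem 3.2

We first check that $X(w_a\lambda)\subset\mathcal H_k$ continuously and that $v_\circ\in\mathcal H_k^d$. In case 1, these follow from Lemma A.2 and from the linear part of the kernel.

In case 2, choose any $\tau>\ell/2$. Since $a<0$, we have $X(w_a\lambda)\subset X(\lambda)\subset\mathcal H_\Phi$. The membership of $v_\circ=-\nabla w_q/q$ is due to Gorham and Mackey (2017), and we recall the reason. By Wendland (2004, Theorem 8.15), its Fourier transform is a multiple of $\xi\,|\xi|^{-(d+q)/2}K_{(d+q)/2}(\tau|\xi|)$. Near zero, $|\hat v_\circ|^2/\hat\Phi\lesssim|\xi|^{2-d-2q-2\beta}$, which is integrable because $q+\beta<1$. At infinity the ratio decays exponentially, because $2\tau>\ell$.

Thus (10) holds with a constant multiple of $\mathrm{KSD}(Q)$, and Lemma B.1 gives
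$$|Qf-Pf|\lesssim\mathrm{KSD}(Q)\,R^{2\kappa}+e^{-cR^2}.$$
Take expectations if $Q$ is random, and then let $R^2$ be a large multiple of $\log(e+1/\varepsilon)$. ∎

### B.3 Proof of the guarantee in Theorem 3.3

Here $\sigma=\nu+d/2$. Since $\alpha$ may be decreased, it suffices to treat $\alpha<\sigma-1$. Let $\mathrm{KSD}(Q)\le\varepsilon\le1$. The letter $m$ denotes an exponent that may change from line to line, but does not depend on $R$, $\varepsilon$ or the integer $J$ below.

Let $\eta$ be smooth with $1_{B_1}\le\eta\le1_{B_2}$. Put $\eta_R=\eta(\cdot/R)$ and $T(R)=Q[w_q1_{\{|x|>R\}}]$. The field $(1-\eta_R)v_\circ$ has norm $O(R^m)$ in $\mathcal H_k^d$. For $R\ge R_0$,
$$\mathcal T\big((1-\eta_R)v_\circ\big)=(1-\eta_R)h-\nabla\eta_R\cdot v_\circ\ge c\,w_q1_{\{|x|>2R\}}-CR^{-2}w_q1_{\{|x|>R\}}.$$
Hence $T(2R)\lesssim\varepsilon R^m+R^{-2}T(R)$. As $T\lesssim1$, iterating gives, for every $J$ and all $R\ge1$,
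$$T(R)\le C_J(\varepsilon R^m+R^{-J}).\tag{13}$$

Let $f$ be a polynomial of degree at most $q$. For a locally bounded dissipative drift and a centered right-hand side of polynomial growth, the Poisson equation has a solution of polynomial growth, whose second derivatives are locally in $L^t$ for every $t<\infty$ (Pardoux and Veretennikov, 2001, Theorems 1 and 2). Let $u$ be this solution of $\mathcal T\nabla u=f-Pf$.

Apply interior Schauder estimates (Gilbarg and Trudinger, 2001, Chapters 6 and 9) on balls whose radius is a fixed negative power of $R$, so that the rescaled drift has bounded $C^\alpha$ norm. This gives $\|u\|_{C^{\alpha+2}(B_{2R})}\lesssim R^m$. Therefore $v=\eta_R\nabla u$ satisfies
$$\|v\|_{C^{\alpha+1}}\lesssim R^m,\qquad|f-Pf-\mathcal Tv|\lesssim R^mw_q1_{\{|x|>R\}}.$$

Mollify $v$ at scale $\delta\le1$, using a smooth kernel supported in $B_1$ with sufficiently many vanishing moments. The result $v_\delta$ is supported in $B_{3R}$. Since $\mathcal H_\Phi$ is the Sobolev space $H^\sigma$ and $\sigma>\alpha+1$, the standard mollification estimates give
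$$\|v-v_\delta\|_{C^1}\lesssim R^m\delta^\alpha,\qquad\|v_\delta\|_{\mathcal H_k^d}\lesssim R^m\delta^{\alpha+1-\sigma}.$$
Combining these with (13),
$$|Qf-Pf|\le C_JR^m\big(\varepsilon\delta^{\alpha+1-\sigma}+\delta^\alpha+R^{-J}\big).$$
Choose $\delta=\varepsilon^{1/(\sigma-1)}$ and $R=\varepsilon^{-1/J}$. The bound becomes $O(\varepsilon^{\alpha/(\sigma-1)-m/J})$, and $J$ is arbitrary. ∎

### B.4 Proof of Theorem 3.4, part 1

Let $\lambda$ correspond to the width $\ell/2$. Take $\vartheta\in(0,1)$ with $\vartheta\ell/2<\rho(P)$, and suppose that $\mathrm{KSD}(Q)\le\varepsilon\le1$. Define
$$F_j(\xi)=Q\big[(\partial_j+s_j)(w_ae^{i\xi\cdot x})\big].$$
Since $a+1\le q$ and $Qw_q\lesssim1$, we have $|F(\xi)|\lesssim\langle\xi\rangle$. By Fubini's theorem, $Q\mathcal T(w_ag)=\int\hat g\cdot F$ whenever $\langle\xi\rangle\hat g\in L^1$. Lemma A.2 and duality now give $\|\lambda F\|_{L^2}\lesssim\varepsilon$.

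Put $\lambda'=\lambda^\vartheta\langle\xi\rangle^{-(1-\vartheta)(d+3)/2}$. This has the form (2) with $r'=\vartheta\ell/2$, and $P$ is $r'$-regular. By Hölder's inequality,
$$\|\lambda'F\|_{L^2}\le\|\lambda F\|_{L^2}^\vartheta\,\|\langle\xi\rangle^{-(d+3)/2}F\|_{L^2}^{1-\vartheta}\lesssim\varepsilon^\vartheta .$$
So (10) holds for $\lambda'$, with $C\varepsilon^\vartheta$ in place of $\varepsilon$. Lemma B.1 bounds the moment errors by $O(\varepsilon^\vartheta\log^\kappa(e+1/\varepsilon))$. Let $\vartheta$ increase to $\min\{1,2\rho(P)/\ell\}$. ∎

## Appendix C. Sharpness

### C.1 Proof of Proposition 3.1

The upper bound is Theorem 3.2. For the lower bound, let $\psi(x)=x_1x_2x_3\,\psi_0(|x|)$. Here $\psi_0\ge0$ is smooth, nonzero, supported in $[1,2]$, and small enough that $|\psi|\le1$. Put $\mu(x)=A\psi(x/R)$. If $R\ge1$ and $0<A\le(2\pi)^{-d/2}e^{-2R^2}$, then $p+\mu$ is the density of a probability measure $Q$.

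The linear part of the kernel contributes Stein functions that are sums of radial functions times monomials of degree at most two. Each such term is even in one of $x_1,x_2,x_3$, and so is orthogonal to $\mu$. Since $\mathcal H_\Phi$ embeds in $L^2$, integration by parts gives
$$\mathrm{KSD}(Q)\le C\|w_2(\nabla\mu+x\mu)\|_{L^2}\le C_1AR^{3+d/2}.$$
On the other hand, $Qf-Pf=cAR^{3+d}$ with $c>0$. For small $\varepsilon$, we may choose $R^2=\frac14\log(1/\varepsilon)$ and $A=\varepsilon/(C_1R^{3+d/2})$. ∎

### C.2 Oscillating perturbations

Write $x=(t,x')$. Let $p_1$ be the marginal density of $t$, with mean $m$, and put
$$\Theta(t)=\int_t^\infty(u-m)\,p_1(u)\,du .$$
This function is positive and vanishes at $\pm\infty$.

Suppose that $p(x)=\psi(t)\tilde p(t,x')$, where $\psi$ is positive and $C^1$, and $|\psi'/\psi|\lesssim\langle t\rangle$. Let $\chi(t)=e^{-At^2}$, with $A>0$ so large that $\chi/\psi$ has Gaussian decay. Define $U=\chi\Theta/\psi$.

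**Lemma C.1 (Moment control forces regularity).** *Let $k$ be as in Section 3.3, and suppose that $\gamma(P,k)>0$.*

1. *Suppose that $\Phi$ is Matérn and that $\tilde p$ is a Gaussian density in $x'$ alone. Then $|N\hat U(N)|\lesssim|N|^{-\gamma(\sigma-1)}$ as $|N|\to\infty$, for each $0<\gamma<\gamma(P,k)$.*
2. *Suppose that $\Phi$ is IMQ. Suppose also that $\tilde p$ extends holomorphically in $t$ to $|\mathrm{Im}\,t|<\tilde\rho$, and is $O(e^{-c|x'|^2})$ on each smaller strip. Then $U$ extends holomorphically to $|\mathrm{Im}\,t|<\gamma(P,k)\min\{\ell/2,\tilde\rho\}$.*

*Proof.* Let $g_N(t)$ be the primitive of $\cos(Nt)\chi/\psi$, or of $\sin(Nt)\chi/\psi$, with $Pg_N=0$. Since $(\chi/\psi)'$ is integrable, integration by parts gives $\|g_N\|_\infty\lesssim1/|N|$. Hence $Q_N=(1+cNg_N)P$ is a probability measure for a small fixed $c>0$. Two more integrations by parts give
$$Q_N\mathcal Tv=-cN\int g_N'\,p\,v_1\,dx,\qquad Q_Nx_1-m=cN\int g_N'\,\Theta\,dt .$$

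The first identity shows that $\mathrm{KSD}(Q_N)\lesssim|N|\Lambda(N)$, where
$$\Lambda(N)=\sup_{\|g\|_{\mathcal H_k}\le1}\Big|\int e^{iNt}\chi(t)\tilde p(x)g(x)\,dx\Big|.$$
Use the second identity with both choices of $g_N$. If $|N|\Lambda(N)\to0$ and $0<\gamma<\gamma(P,k)$, then for large $|N|$,
$$|N\hat U(N)|\lesssim(|N|\Lambda(N))^\gamma.\tag{14}$$

To estimate $\Lambda$, write $g=w_ag_0+w_{q-2}g_1$, where $\|g_0\|_{\mathcal H_\Phi}\le1$ and $g_1$ is affine with bounded coefficients.

In part 1, the functions $\chi\tilde pw_a$ and $\chi\tilde pw_{q-2}g_1$ are Schwartz. A Schwartz function multiplied by $e^{iNt}$ has $H^{-\sigma}$ norm $O(|N|^{-\sigma})$, and its integral decreases rapidly in $N$. Thus $\Lambda(N)\lesssim|N|^{-\sigma}$, and (14) gives the claim.

In part 2, fix $0<y<\min\{\ell/2,\tilde\rho\}$. By the Cauchy–Schwarz inequality,
$$\int|\hat g_0|\,e^{y|\xi|}\,d\xi\le\Big(\int e^{2y|\xi|}\hat\Phi\,d\xi\Big)^{1/2}<\infty .$$
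Since $\tau>\ell/2$, the functions $g$ are therefore holomorphic in $t$, and uniformly of polynomial growth, for $|\mathrm{Im}\,t|\le y$. Shifting the contour gives $\Lambda(N)\lesssim e^{-y|N|}$. The claim follows from (14) and Fourier inversion. ∎

For a product target $P_1\otimes\mathcal N(0,I_{d-1})$, we take $\psi=p_1$. If $s_1$ is the score of $P_1$, then the positive function $u=U/\chi=\Theta/p_1$ satisfies
$$u'+s_1u=m-t.\tag{15}$$

### C.3 Proof of sharpness in Theorem 3.3

Take the product target with
$$s_1(t)=-t+\omega(t),\qquad\omega(t)=c_0\sum_{l\ge1}2^{-l\alpha}\cos(2^lt),\qquad c_0>0 .$$
This lacunary series is periodic and $C^\alpha$, so the target satisfies the hypotheses. It is strongly log-concave if $\alpha>1$ and $c_0$ is small.

The function $U$ is a Gaussian times a function with $\lceil\alpha\rceil$ bounded derivatives. Hence both $\hat U(N)$ and $\widehat{tU}(N)$ are $O(\langle N\rangle^{-\lceil\alpha\rceil})$. By (15),
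$$U'=(m-t)\chi+(1-2A)\,tU-\omega U .$$
At $N=2^j$,
$$\widehat{\omega U}(N)=\frac{c_0}2\sum_l2^{-l\alpha}\big\{\hat U(N-2^l)+\hat U(N+2^l)\big\}=\frac{c_0}2N^{-\alpha}\hat U(0)+O(N^{-\lceil\alpha\rceil}),$$
because every other argument of $\hat U$ has modulus at least $N/2$.

Since $\hat U(0)>0$ and $\lceil\alpha\rceil>\alpha$, we get $|N\hat U(N)|\gtrsim N^{-\alpha}$ for large $j$. Lemma C.1 gives $\gamma(P,k)\le\alpha/(\sigma-1)$. ∎

### C.4 Proof of Theorem 3.4, parts 2 and 3

For part 2, the kernel is rotation invariant, so we may assume that $\mu_1-\mu_2=\Delta e_1$. Then
$$s(x)=-x+\frac{\mu_1+\mu_2}2+\frac\Delta2\tanh\Big(\frac{\Delta(t-m)}2\Big)e_1 .$$
The function $\tanh$ has poles at $\pm i\pi/2$ and is bounded on every strictly narrower strip. Hence $\rho:=\rho(P)=\pi/\Delta$.

Apply Lemma C.1 with $\psi=p_1\propto e^{-(t-m)^2/2}\cosh(\Delta(t-m)/2)$ and $\tilde\rho=\infty$. Both $\psi$ and $\Theta$ are entire. We have $\psi(m+iy)>0$ for $0\le y<\rho$, and $\psi(m+i\rho)=0$. Moreover,
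$$\Theta(m+i\rho)=\Theta(m)+\int_0^\rho y\,\psi(m+iy)\,dy>0 .$$
So $U$ has a pole at $m+i\rho$, and $\gamma(P,k)\,\ell/2\le\rho$. Part 1 and the bound $\gamma(P,k)\le1$ complete the proof.

For part 3, suppose that $\gamma(P,k)>0$. Lemma C.1 shows that $u$ is real-analytic. By (15), so is $s_1=(m-t-u')/u$, which is a contradiction. ∎

### C.5 Proof of Proposition 4.1

The score is
$$s(x)=-\Sigma^{-1}(x-x_0)+\sum_i\frac{b_i}{1+e^{b_i\cdot x}} .$$
The function $(1+e^w)^{-1}$ is bounded and holomorphic on $|\mathrm{Im}\,w|\le c$ for each $c<\pi$. Hence $P$ is $r$-regular for all $r<\rho:=\ell_*/2$. Theorem 3.2 gives the first claim, and Theorem 3.4 gives $\gamma(P,k)\ge\min\{1,\ell_*/\ell\}$.

For the converse, rotate so that $b_1=|b_1|e_1$, and take $\psi(t)=(1+e^{-|b_1|t})^{-1}$. This function has a simple pole at $i\rho$. The remaining factor $\tilde p$ satisfies the hypothesis of Lemma C.1, part 2, with $\tilde\rho=\ell^*/2>\rho$.

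Let $\tilde p_1(t)=\int\tilde p(t,x')\,dx'$. Up to a nonzero factor, $\tilde p_1(i\rho)$ equals $\int e^{\eta\cdot x'}F(x')\,dx'$, where $\eta$ consists of the last $d-1$ coordinates of $\Sigma^{-1}x_0$. Here $F$ is nowhere zero, has Gaussian decay, and does not depend on $x_0$. This Laplace transform is entire and not identically zero. Thus $\tilde p_1(i\rho)\ne0$ for almost every $x_0$, and for every $x_0$ when $d=1$.

Fix such an $x_0$, and suppose that $\gamma(P,k)\min\{\ell/2,\tilde\rho\}>\rho$. By Lemma C.1, $\Theta=U\psi/\chi$ is meromorphic on a strip containing $i\rho$. By the identity theorem, $\Theta'=(m-t)\psi\tilde p_1$ on that strip. The right-hand side has a nonzero residue at $i\rho$, whereas the derivative of a meromorphic function has zero residue. This contradiction proves
$$\gamma(P,k)\le\frac{\ell_*}{\min\{\ell,\ell^*\}},$$
from which the remaining claims follow. ∎
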